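# One-Pass Robust Centered Principal Component Analysis in Optimal Memory

Claude

*Autonomous unpublished manuscript*

Robust centered principal component analysis (PCA) discards $k$ out of $n$ points in $\mathbb R^m$ and fits an $r$-dimensional affine subspace to the rest. If the data can be read only once, each point must be compressed before the outliers or the center are known. We determine the memory this requires for arbitrary data of sufficiently high dimension. A $(1+\epsilon)$-approximation can be computed in the space of $O(k+r/\epsilon)$ data points. If $s$ additional points may be discarded, this drops to $O(r/\epsilon+rk/(r+s))$. Unconditional lower bounds match these bounds up to a constant when the outlier term dominates, and up to the word length otherwise. The method also turns any offline uncentered robust PCA algorithm into a one-pass centered one.

**Key Words and Phrases:** Robust PCA, Outliers, Centering, Streaming, Space Lower Bounds.

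## 1 INTRODUCTION

Ordinary PCA can be computed in one pass. A rank-$r$ solution with error within a factor $1+\epsilon$ of the optimum requires about $r/\epsilon$ stored vectors, and that many suffice [4, 13, 22]. We consider the robust centered variant, where $k$ outliers are removed and the remaining points are centered and approximated.

He, Wan, Jin and Schweitzer [14] point out a circularity in this variant: the center and the outliers determine each other. They resolve it offline by appending a large bias to every point, and suggest that the idea should also help one-pass PCA. With outliers, a single pass makes the circularity worse. The last points may decide which of the first points are outliers, and one outlier that was absorbed into a summary can ruin it.

Our main contribution is to find the cost of this difficulty. Suppose the algorithm may discard $k+s$ points, where $0\le s\le k$, and competes with the best solution that discards $k$. We show that

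$$O\!\left(m\Big(\frac r\epsilon+\frac{rk}{r+s}\Big)\right)+K\cdot\mathrm{poly}(r,1/\epsilon,\log n),\qquad K=1+\min\{k,\ k^2/s^2\}\tag{1}$$

words of memory suffice, where $K=1+k$ if $s=0$. Nothing is assumed about the distribution, the order, or the spectrum of the data. Two cases stand out.

- **Exactly $k$ outliers.** The leading term is $O(m(k+r/\epsilon))$. Each outlier costs $O(1)$ vectors, whatever the rank and the accuracy.
- **$(1+\epsilon)k$ outliers.** The leading term is $O(mr/\epsilon)$, as in ordinary PCA, however large $k$ is.

In both cases the second term of (1) is absorbed by the first once $m\ge\mathrm{poly}(r,1/\epsilon,\log n)$. For intermediate $s$, an additional factor $\sqrt k$ in this condition is enough. We prove that both parts of the first term are necessary. The outlier part is necessary even for very large approximation factors.

A small example shows why the candidate outliers need not be stored. Given $x_1,x_2,x_3$, keep only $v=x_1+x_2+x_3$ and $w=x_1+2x_2+3x_3$. If we later learn that the third point is an outlier, then $3v-w=2x_1+x_2$ is free of it. One extra vector cancels any one point, given only its index. We find the indices from a separate low-dimensional summary.

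The savings for $s>0$ come from Theorem A, our main structural result. It shows that a uniform sample at rate $p$ spans a solution with no loss in error, provided that $O(r/p)$ more points are discarded. There is no logarithmic factor, and $p$ does not depend on $\epsilon$.

The closest earlier work that we know of for exactly $k$ outliers is the robust coreset of In, Li, Woodruff and Wu [15]. It keeps on the order of $kr/\epsilon$ points for the outliers alone. A linear sketch with a union bound over outlier sets, as in sparse regression [18], would use on the order of $(r+k\log n)/\epsilon^2$ vectors. With $(1+\delta)k$ discarded points, Bhaskara and Kumar [3] compute offline a subspace of dimension $O(r\epsilon^{-6}(\log(n/k)+1/\delta))$. Deshpande and Pratap [9] assume that the non-outliers carry a known fraction of the total error. Other offline algorithms are given in [8, 20, 21]. The streaming algorithm of [11] finds one component of subgaussian data, and that of [17] minimizes a sum of distances and discards no points.

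### Paper organization

Section 2 defines the problem. Section 3 presents the method and proves the upper bound from statements that are established in the appendix. Section 4 treats running time and the black box conversion. The lower bounds are in Section 5.

## 2 THE OFFLINE AND THE ONE-PASS VARIANTS

Let $X=(x_1,\dots,x_n)$ be an $m\times n$ matrix, and let $X_S$ consist of its columns with indices in $S$. We assume $n\ge2$, $1\le r\le m$, $0<\epsilon<1$, $0\le s\le k$ and $k+s<n$. We write $P_W$ for the orthogonal projection on $W$, $\|\cdot\|$ for the Euclidean or spectral norm, and $C$ for absolute constants.

### The offline variant

A *flat* is an affine subspace of dimension at most $r$. Define

$$\mathrm{cost}(F,S)=\sum_{i\in S}\mathrm{dist}^2(x_i,F),\qquad \Delta(S)=\min_F\mathrm{cost}(F,S).$$

Thus $\Delta(S)$ is the error of the centered PCA of $X_S$. For nonnegative numbers $f_i$, let $\mathrm{trim}_j(f,T)$ be their sum over $i\in T$ with the $j$ largest omitted. Equivalently,

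$$\mathrm{trim}_j(f,T)=\int_0^\infty\big(|\{i\in T:f_i>\tau\}|-j\big)_+\,d\tau.\tag{2}$$

We omit $T$ when it contains all indices. With $f_i=\mathrm{dist}^2(x_i,F)$, put

$$E_j(F)=\mathrm{trim}_j(f),\qquad \mathrm{OPT}=\min_FE_k(F)=\min_{|S|=n-k}\Delta(S).$$

This is the robust centered error of [14], written as a sum instead of an average.

### The one-pass variant

The points arrive in a fixed arbitrary order. Their coordinates are integers of magnitude at most $U$, where $U\ge\max\{n,m,1/\epsilon\}$. A word has $\lceil\log_2U\rceil$ bits. The goal is to output a flat with

$$E_{k+s}(F)\le(1+\epsilon)\,\mathrm{OPT}.\tag{3}$$

*Memory* is the size of the state carried from one point to the next. The computation after the pass may use real arithmetic and eigendecompositions, and its workspace is not counted.

## 3 THE ONE-PASS METHOD

Set $\eta=\epsilon/100$, $\omega=1/(1-\eta)$, $\rho=r+1$ and $\sigma=\lfloor s/4\rfloor$. With sufficiently large constants $C_1,\dots,C_4$, chosen in this order, define

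$$p=\min\Big\{1,\frac{10^4\rho}{s}\Big\},\quad \kappa=\lceil200pk\rceil+1,\quad t=\lceil C_1\rho/\eta\rceil,\quad D=\lceil C_2(\kappa+t)\rceil,$$

$$d=\Big\lceil\frac{C_3\rho^2\log n}{\eta^3}\Big\rceil,\quad\gamma=\min\Big\{\eta,\frac{s}{200k}\Big\},\quad q=\min\Big\{1,\frac{C_4d^2\log n}{\gamma^2k}\Big\},\quad\kappa'=\lceil4qk\rceil+1.$$

For $s=0$ take $p=q=1$.

**Sign matrices.** A *sign matrix with $h$ rows* has uniform $\pm1$ entries that are $8h$-wise independent. It is stored in $O(h)$ words, as a random polynomial over a field of characteristic two. We use three independent sign matrices. The matrix $G=(g_1,\dots,g_n)$ is $D\times n$. The matrices $R_1,R_2$ are $d\times m$ and are scaled by $1/\sqrt d$.

**Digests.** A *digest with parameter $\kappa$* summarizes a stream of indexed points $y_i\in\mathbb R^d$. Append a unit bias, $\hat y_i=(y_i,1)$, and let $L=\kappa+\lceil4(d+1)\kappa/\eta\rceil$. New points enter a buffer $B$. When the buffer holds $(d+1)L+2d$ points, set aside $L$ groups, one after another. Each group has at most $d+1$ points, and every remaining $\hat y_i$ is a linear combination of the group with coefficients in $[-2,2]$. The points left after the last group are *evicted*, and their matrices $\hat y_i\hat y_i^T$ are added to a running sum $Q$. The groups stay in the buffer.

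To find a group, start with a basis among the remaining vectors, and exchange a vector whenever a coefficient exceeds 2 in magnitude. Each exchange at least doubles the volume of the basis, so the process stops. These groups are the barycentric spanners of [2], and peeling in layers comes from [1].

Consider a digest with parameter $\kappa'$ of a sample taken at rate $q$. For an integer $j\in[k,2k]$, let $j'=j$ if $q=1$, and $j'=\lceil(1+\gamma)qj\rceil$ otherwise. For a flat $F'\subset\mathbb R^d$ define the estimate

$$\hat E_j(F')=\frac1q\Big(\sum_{i\text{ evicted}}f_i+\mathrm{trim}_{j'}(f,B)\Big),\qquad f_i=\mathrm{dist}^2(y_i,F').\tag{4}$$

Since $f_i$ is a positive semidefinite quadratic form in $\hat y_i$, the first sum can be computed from $Q$.

**Algorithm 1: The pass.**

**Input:** the stream $x_1,\dots,x_n$.
**Output:** an $m\times D$ matrix $Y$ and digests $H_0,H_1,H_2$.

**Step 1.** Independently, put each index in $T$ with probability $p$, and in $T'$ with probability $q$. These sets are not stored.

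**Step 2.** Maintain $Y=\sum_{i\in T}x_ig_i^T$.

**Step 3.** Maintain a digest $H_0$, with parameter $\kappa$, of the points $R_1x_i$, $i\in T$.

**Step 4.** Maintain digests $H_1,H_2$, with parameter $\kappa'$, of the points $R_1x_i$ and $R_2x_i$ respectively, $i\in T'$.

For $O'\subset T$, let $\Pi$ be the projection of $\mathbb R^D$ on the orthogonal complement of $\{g_i:i\in O'\}$. The points of $O'$ contribute nothing to $Y\Pi$. Let $W(O')$ be the span of the top $2t$ left singular vectors of $Y\Pi$, or $\mathbb R^m$ if $2t\ge m$.

**Algorithm 2: Computing the flat.**

**Input:** the output of Algorithm 1, and the sign matrices.
**Output:** a flat $\hat F\subset\mathbb R^m$.

**Step 1.** Using $H_1$, find a flat $F_1\subset\mathbb R^d$ that minimizes $\hat E_k$ within a factor $1+\eta$.

**Step 2.** Sort the buffer of $H_0$ by decreasing distance from $F_1$, breaking ties by index. For each prefix $O'$ of length at most $\kappa$, including the empty one, compute $W(O')$.

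**Step 3.** Let $j=k+\sigma+\lfloor s/2\rfloor$. Using $H_2$, return a flat $\hat F$ that minimizes $\hat E_j(R_2F)$ among all flats $F$ contained in one of these subspaces.

Section 4 explains how the two minimizations are carried out.

### 3.1 Correctness

**Theorem 1:** Algorithm 1 uses the memory stated in (1). With probability at least $0.9$, the output of Algorithm 2 satisfies (3).

The proof uses four statements that are proved in the appendix.

**Lemma 1:** Let $F'$ and $f$ be as in (4).

(a) In a digest with parameter $\kappa$ of the points indexed by $T$, every evicted point satisfies $f_i\le(\eta/\kappa)\,\mathrm{trim}_\kappa(f,T)$, for every $F'$.

(b) For each of $H_1,H_2$, with probability at least $0.99$, all $F'$ and all integers $j\in[k,2k]$ satisfy
$$\omega^{-1}\mathrm{trim}_{j+\sigma}(f)\le\hat E_j(F')\le\omega^2\,\mathrm{trim}_j(f).$$

**Lemma 2:** Let $\Delta_1(S)$ be the centered PCA error of $R_1X_S$. With probability at least $0.99$, every set $S$ satisfies $\omega^{-2}\Delta(S)\le\Delta_1(S)\le\omega^2\Delta(S)$.

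**Lemma 3:** There is an absolute constant $C_0$ with the following property. Fix $T$ and $O'\subset T$ with $|O'|\le\kappa$. With probability at least $0.98$ over $G$,
$$\|(I-P_{W(O')})X_{T\setminus O'}\|^2\le C_0\,\Delta(T\setminus O')/t.$$

**Theorem A:** Fix $S$, $\lambda\ge0$ and $0<p\le1$. Let $T$ contain each index of $S$ independently with probability $p$. With probability at least $0.98$, every linear subspace $W$ with $\|(I-P_W)X_T\|^2\le\lambda$ contains a flat $F$ such that, for some $S'\subset S$,
$$|S\setminus S'|\le5000\rho/p,\qquad\mathrm{cost}(F,S')\le\Delta(S)+1600\rho\lambda/p.$$
If $p=1$ one may take $S'=S$.

**Proof of Theorem 1:**

1. Apart from the common factor $1/\sqrt d$, all stored numbers are integers of $O(1)$ words. Since $pk=O(rk/(r+s))$, the matrix $Y$ and the seed of $G$ fit in the first term of (1). Both $\kappa$ and $\kappa'$ are at most $K\cdot\mathrm{poly}(r,1/\epsilon,\log n)$, so the digests and the other seeds fit in the second term.

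2. Let $f_i=\mathrm{dist}^2(R_1x_i,F_1)$. Let $O$ index the $k+\sigma$ largest values, with ties broken as in Algorithm 2. Let $S$ be its complement and $\Psi=\sum_{i\in S}f_i$. By Lemmas 1(b) and 2,
$$\Psi\le\omega\hat E_k(F_1)\le\omega^4\min_{|S''|=n-k}\Delta_1(S'')\le\omega^6\,\mathrm{OPT},\qquad\Delta(S)\le\omega^2\Psi.$$

3. The objects $f,O,S,\Psi$ depend only on $R_1$ and $T'$, so they are independent of $T$. Since $|O|\le2k$, Markov's inequality gives, with probability at least $0.98$,
$$|T\cap O|\le\kappa,\qquad\sum_{i\in T\cap S}f_i\le100p\Psi.$$

4. Let $O'$ be the part of $O$ in the buffer of $H_0$. It is one of the prefixes tried by Algorithm 2. The other members of $T\cap O$ were evicted. By Lemma 1(a), their values sum to at most $\eta\,\mathrm{trim}_\kappa(f,T)\le\eta\sum_{T\cap S}f_i$. Lemma 2 then gives $\Delta(T\setminus O')\le200p\Psi$.

5. The sets $T,O'$ are independent of $G$, and $T\cap S\subset T\setminus O'$. By Lemma 3, the subspace $W=W(O')$ satisfies
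$$\|(I-P_W)X_{T\cap S}\|^2\le\lambda,\qquad\text{where }\lambda=200C_0p\Psi/t.$$

6. The number $\lambda$ is independent of $T$, so Theorem A applies to the sample $T\cap S$. It discards at most $s/2$ points if $p<1$, and none if $p=1$. For large $C_1$ we have $1600\rho\lambda/p\le\eta\Psi$. Hence $W$ contains a flat $F$ with
$$E_j(F)\le(\omega^2+\eta)\Psi\le\omega^9\,\mathrm{OPT}.$$

7. Algorithm 2 tries at most $n+1$ subspaces, and they are independent of $R_2$. By Lemma A2(a) in the appendix, with probability at least $0.99$ the map $R_2$ preserves squared norms within $1\pm\eta$ on the span of any one of them and any one $x_i$. It therefore preserves $\mathrm{dist}^2(x_i,\cdot)$ within $1\pm\eta$ for all flats considered in Step 3.

8. Since $j+\sigma\le k+s\le2k$, Lemma 1(b) gives
$$E_{k+s}(\hat F)\le\omega^2\hat E_j(R_2\hat F)\le\omega^2\hat E_j(R_2F)\le\omega^5E_j(F)\le\omega^{14}\,\mathrm{OPT}\le(1+\epsilon)\,\mathrm{OPT}.$$

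The failure probabilities in items 2, 3, 5, 6, 7, 8 add up to at most $0.02+0.02+0.02+0.02+0.01+0.01=0.1$. ■

## 4 PRACTICALITY

### Running time

For integer vectors, finding a group takes $O(d\log(dU))$ exchanges. The pass therefore takes time $nm\cdot\mathrm{poly}(K,r/\epsilon,\log U)$.

To minimize (4) over the flats in a given $\ell$-dimensional subspace $V$, we use an arrangement, as in [21]. For such a flat, $f_i=\mathrm{dist}^2(y_i,V)+\psi(P_Vy_i)$, where $\psi$ is a quadratic polynomial with at most $(\ell+1)^2$ coefficients. The equations $f_i=f_{i'}$ for $i,i'\in B$ are affine in these coefficients, and the order of the buffer is constant on each face of their arrangement. For each face, discard the $j'$ farthest buffered points and compute the centered PCA of the projections on $V$ of all the others, using $Q$ for the evicted ones. The best result is the exact minimizer. This implements Step 3 of Algorithm 2.

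For Step 1, note that the number of evicted points is zero or at least $2d$. In the latter case let $\mu$ be their mean, and let $(\lambda_a,v_a)$ be the eigenpairs of their scatter matrix. Replace them by the $2d$ points $\mu\pm\sqrt{\lambda_a/2}\,v_a$ and enough copies of $\mu$ to keep their number. This leaves (4) unchanged. By Lemma A3, a $(1+\eta)$-approximate minimizer lies in the span of $O(\rho^2/\eta)$ of the at most $|B|+2d+1$ distinct points. We try all such spans.

The searches take time $(2K\log n)^{\mathrm{poly}(r/\epsilon)}$, so the method is polynomial for fixed $r,\epsilon$. For $s\ge\epsilon k$ we have $K\le2/\epsilon^2$, and the total time is
$$nm\cdot\mathrm{poly}(r/\epsilon,\log U)+2^{\mathrm{poly}(r/\epsilon)}$$
for every $k$.

### Black box algorithms

When $s=0$ the searches can be replaced by an existing algorithm, such as the A* search of [20]. Let ALG remove at most $k$ columns from a matrix, leaving an uncentered PCA error within a factor $\alpha$ of the best possible.

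**Theorem 2:** One pass with the memory (1) for $s=0$, followed by one call to ALG and polynomial additional time, yields a set $O$ of at most $k$ indices and a flat $F$. With probability at least $0.9$, they satisfy $\mathrm{cost}(F,O^c)\le(1+\epsilon)\alpha\,\mathrm{OPT}$. The input of ALG has $d+1$ rows and $(k+1)\,\mathrm{poly}(r,1/\epsilon,\log n)$ columns.

**Proof:**

1. Run Algorithm 1. Also store $R_2x_i$ with each point in the buffer $B$ of $H_1$, and the second moments of all the vectors $(R_2x_i,1)$. Put $y_i=R_1x_i$ and $b=mU/\eta$, so that $\|y_i\|\le\eta b$.

2. We apply the bias method of [14], in a multiplicative form. Let $e(O)$ be the rank-$\rho$ uncentered error of the points $(y_i,b)$, $i\notin O$. Let $\mu$ be the mean of these $y_i$, and $A$ their centered matrix. The biased matrix equals
$$\begin{pmatrix}I&\mu/b\\0&1\end{pmatrix}\begin{pmatrix}A\\b\mathbf 1^T\end{pmatrix}.$$
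The first factor has singular values in $[1-\eta,1+\eta]$. Since $A\mathbf 1=0$, the singular values of the second are those of $A$ together with $b\sqrt{n-|O|}$, which is the largest. Thus $e(O)$ is within a factor $\omega^2$ of $\Delta_1(O^c)$.

3. Let $Q_b$ be the sum of $(y_i,b)(y_i,b)^T$ over the evicted points, and let $J=\lceil(k+1)/\eta\rceil$. Run ALG with rank $\rho$ on the columns $(y_i,b)$, $i\in B$, together with $J$ copies of each column of $(Q_b/J)^{1/2}$. Let $O$ be the set of buffered points that it removes.

4. Removing only a set $O''\subset B$ from this input leaves error $e(O'')$. Removing up to $k$ copies as well leaves at least $1-\eta$ times the second moment matrix, in the semidefinite order. So $e(O)\le\omega\alpha\min e(O'')$, over $O''\subset B$ with $|O''|\le k$. By Lemma 1(a), restricting the outliers to $B$ increases the optimum of $\Delta_1$ by at most a factor $\omega$. With Lemma 2 this gives $\Delta(O^c)\le\omega^{10}\alpha\,\mathrm{OPT}$.

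5. The set $O$ is independent of $G$ and $R_2$. By Lemma 3 and Theorem A with $p=1$, the subspace $W(O)$ contains a flat of cost at most $\omega\Delta(O^c)$. Subtract the outliers from the stored second moments, compute the best flat inside $R_2W(O)$, and take its preimage in $W(O)$. As in item 7 of the previous proof, this loses at most a factor $\omega^2$. ■

## 5 LOWER BOUNDS

**Theorem 3:** Consider a randomized one-pass algorithm that, on every input, returns with probability at least $2/3$ a flat with $E_{k+s}(F)\le\alpha\,\mathrm{OPT}$, where $\alpha\ge1$.

(a) If $m\ge8r$, $n\ge Cr(k+1)$ and $U\ge(2\alpha nm)^8$, it uses $\Omega\big(m(r+\frac{rk}{r+s})\log U\big)$ bits.

(b) If $\alpha=1+\epsilon$, $\epsilon\le10^{-3}$, $m\ge Cr/\epsilon$ and $n\ge Cr(k+1)/\epsilon^2$, it uses $\Omega(mr/\epsilon)$ bits.

For $k\ge r/\epsilon$ and $s\le\epsilon k$, part (a) matches the leading term of (1) up to a constant, even when memory is counted in bits. Part (b) is Woodruff's bound [22] for ordinary PCA. We include a proof that it survives centering and discarding. Both parts use a standard information argument.

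**Lemma 4:** Let the first part of a stream be determined by independent random blocks $Z_1,\dots,Z_g$. Suppose that each $a$ has a fixed continuation of the stream, after which the output $F$ satisfies $Z_a\in\mathcal A(F)$ with probability at least $1/2$. Suppose also that $\Pr[Z_a\in\mathcal A(F)]\le\delta$ for every fixed $F$. Then the memory is at least $g(\frac12\log_2(1/\delta)-1)$ bits.

**Proof:** Let $M$ be the state after the first part, and let $\xi$ be all the coins of the algorithm. By independence, $H(M)\ge I(M,\xi;Z_1,\dots,Z_g)\ge\sum_aI(M,\xi;Z_a)$. The event $Z_a\in\mathcal A(F)$ has probability at least $1/2$ under the joint law of $(M,\xi)$ and $Z_a$, and at most $\delta$ under the product law. Data processing for relative entropy bounds each term below by $\frac12\log_2(1/\delta)-1$. ■

### 5.1 The cost of outliers

**Proof of Theorem 3(a):**

1. Put $h=\lfloor2s/r\rfloor+1$, $g=1+\lfloor k/(rh)\rfloor$, $N=\lfloor\sqrt U\rfloor$ and $b=\lceil8N(\alpha nm)^{3/2}\rceil$. For $0\le a\le g$ and $1\le i\le r$, let $u_{a,i}=(e_i,ae_i)\in\mathbb Z^{2r}$. Block $Z_a$, for $a\ge1$, consists of $r$ independent uniform vectors $z_{a,i}\in\{1,\dots,N\}^{m-2r}$. The stream starts with $h$ copies of each point $x_{a,i}=(bu_{a,i},z_{a,i})$. All coordinates are at most $gb\le U$.

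2. The continuation for $a$ contains $k-(g-1)rh$ copies of $(bu_{0,1},0)$. Call these points and those of the other blocks *foreign*. There are exactly $k$ foreign points. The rest of the stream consists of more than $k+s$ copies of the origin and of each $(u_{a,i},0)$.

3. The flat $\mathrm{span}\{x_{a,1},\dots,x_{a,r}\}$ is within distance $N\sqrt m/b$ of every point that is not foreign. Hence $\alpha\,\mathrm{OPT}\le\zeta^2$, where $\zeta=1/(8nm)$.

4. Suppose the algorithm succeeds, and let $V$ be the linear subspace parallel to $F$. Every retained point is within $\zeta$ of $F$. A copy of the origin is retained, so every retained point is within $2\zeta$ of $V$. This includes each $(u_{a,i},0)$.

5. Suppose a foreign point is retained. Divide it by $b$ and project on the first $2r$ coordinates. Then $u_{a,1},\dots,u_{a,r}$ and some $u_{a',i}$ with $a'\ne a$ are all within $2\zeta$ of a subspace of dimension at most $r$. Their smallest singular value is at most $2\zeta\sqrt{r+1}<1/(2g)$. But their matrix is an orthogonal sum of columns of norm at least 1 and the block $\left(\begin{smallmatrix}1&1\\a&a'\end{smallmatrix}\right)$. This block has determinant at least 1 in magnitude and norm at most $2g$, a contradiction.

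6. Thus at most $s$ other points are discarded. Since $s/h<r/2$, more than half of the $z_{a,i}$ are within $1/4$ of $V_z$, the projection of $V$ on the last $m-2r$ coordinates. Let $\mathcal A(F)$ be the set of blocks with this property.

7. Fix $F$. The grid points within $1/4$ of $V_z$ have projections on $V_z$ that are at least $1/2$ apart and have norm at most $N\sqrt m$. There are at most $(4N\sqrt m+1)^r\le N^{2r}$ of them, a fraction at most $N^{-m/2}$ of the grid. So $\delta\le2^rN^{-mr/4}$.

Lemma 4 gives $\Omega(gmr\log U)$ bits, and $g\ge\max\{1,k/(2s+r)\}$. ■

### 5.2 The cost of accuracy

**Proof of Theorem 3(b):**

1. Put $c=10^{-3}$, $g=\lfloor c/\epsilon\rfloor$, $\ell=gr$ and $h=\lceil(k+s+1)/\epsilon\rceil$. Let $\nu^2$ be the largest square not exceeding $m-\ell$. Draw $z_1,\dots,z_\ell$ independently and uniformly from $\{\pm1\}^{\nu^2}$, and split them into blocks $J_1,\dots,J_g$ of size $r$. The stream starts with $h$ copies of each $\pm(\nu e_i,z_i)$, padded with zero coordinates. The continuation for $a$ has $h$ copies of each $\pm(\nu e_i,0)$, $i\in J_a$, followed by copies of the origin.

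2. Define
$$A=\sum_{i\le\ell}(e_i,z_i/\nu)(e_i,z_i/\nu)^T+\sum_{i\in J_a}(e_i,0)(e_i,0)^T,$$
and let $\Lambda(A)$ be the sum of its $r$ largest eigenvalues. Then $\mathrm{OPT}\le2h\nu^2(\mathrm{tr}A-\Lambda(A))$.

3. Let $V$ be parallel to $F$. At least $(1-\epsilon)h$ copies of each nonzero point are retained, and $\mathrm{dist}^2(x,F)+\mathrm{dist}^2(-x,F)\ge2\,\mathrm{dist}^2(x,V)$. So $E_{k+s}(F)\ge2(1-\epsilon)h\nu^2\,\mathrm{tr}((I-P_V)A)$. Since $\mathrm{tr}A\le3\ell$, success implies
$$\mathrm{tr}(P_VA)\ge\Lambda(A)-9\epsilon\ell\ge\Lambda(A)-9cr.$$

4. By Lemma A2(a), with probability at least $0.99$ the matrix with columns $z_i/\nu$ is within spectral distance $c$ of a matrix with orthonormal columns $\tilde z_i$. Substituting these gives $\tilde A$ with $\|A-\tilde A\|\le3c$. Hence $\mathrm{tr}(P_V\tilde A)\ge\Lambda(\tilde A)-15cr$.

5. The nonzero part of $\tilde A$ is an orthogonal sum of blocks $\left(\begin{smallmatrix}2&1\\1&1\end{smallmatrix}\right)$ for $i\in J_a$, and $\left(\begin{smallmatrix}1&1\\1&1\end{smallmatrix}\right)$ for the other $i$. Its top $r$ eigenvalues equal $(3+\sqrt5)/2>2.6$, and all others are at most 2. The top unit eigenvectors $v_i$ therefore satisfy $\sum_{J_a}\mathrm{dist}^2(v_i,V)\le25cr$.

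6. The second part of $v_i$ is $\beta\tilde z_i$ with $\beta^2>1/4$. Let $V_z$ be the projection of $V$ on those coordinates. Then
$$\sum_{J_a}\mathrm{dist}^2(z_i/\nu,V_z)\le200cr+2c^2r\le r/2,$$
so $\sum_{J_a}\|P_{V_z}z_i\|^2\ge r\nu^2/2$. Let $\mathcal A(F)$ be the set of blocks with this property.

7. Fix a projection $P$ of rank at most $r$. For a uniform sign vector $z$ and a standard Gaussian vector $w$,
$$\mathbb E\,e^{\|Pz\|^2/4}=\mathbb E\,e^{\langle Pw,z\rangle/\sqrt2}\le\mathbb E\,e^{\|Pw\|^2/4}\le2^{r/2}.$$
Thus $\delta\le2^{r^2/2}e^{-r\nu^2/8}=e^{-\Omega(rm)}$.

Lemma 4 gives $\Omega(grm)=\Omega(mr/\epsilon)$ bits. ■

## 6 CONCLUDING REMARKS

In high dimension, the memory needed for one-pass robust centered PCA is the sum of a cost for accuracy and a cost for outliers. The second is $k$ vectors when exactly $k$ points are discarded, and about $\min\{k,r/\delta\}$ vectors when $(1+\delta)k$ points are discarded.

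The $k$ vectors are needed only because there is a single pass. In Theorem 2 the outliers are identified without using $Y$. A second pass can skip them and apply Theorem 1 with no outliers, for a total of $O(mr/\epsilon)+(k+1)\,\mathrm{poly}(r,1/\epsilon,\log n)$ words.

Two gaps remain. We did not optimize the second term of (1), which matters when $m$ is small. Also, the accuracy term is bounded above in words and below in bits.

## 7 APPENDIX: CORRECTNESS OF THE ONE-PASS METHOD

### 7.1 What a uniform sample spans

The bias method expresses centering as one additional principal component. We use the following exact version, in which the additional component is the constant vector.

**Lemma A1:** For each nonempty $S$ there is a matrix $Z$ with at most $\rho$ orthonormal columns such that every linear subspace $W$ contains a flat $F$ with
$$\mathrm{cost}(F,S)\le\Delta(S)+\|(I-P_W)X_SZ\|_F^2.$$

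**Proof:** The first column of $Z$ is $\mathbf 1/\sqrt{|S|}$. The others are the top $r$ right singular vectors of the centered matrix, omitting those with singular value zero. Then $\|X_S(I-ZZ^T)\|_F^2=\Delta(S)$. Because the first column is constant, the columns of $P_WX_SZZ^T$ lie in a flat inside $W$. Finally,
$$X_S-P_WX_SZZ^T=X_S(I-ZZ^T)+(I-P_W)X_SZZ^T,$$
and the two terms are orthogonal. ■

The proof of Theorem A combines the leave-one-out analysis of uniform sampling [3, 5, 7] with the variance calculation of adaptive sampling [10]. The additional observation is that discarding the largest residuals pays for the whole sampling error.

**Proof of Theorem A:** If $p=1$ and $S'=S$, Lemma A1 gives the cost bound $\Delta(S)+\rho\lambda$. Now let $p<1$. We may assume $\lambda>0$. The case $\lambda=0$ follows by letting $\lambda$ decrease to zero, since the events for the subspaces containing $X_T$ are nested and the minimum cost is attained.

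1. Let $F^*$ attain $\Delta(S)$, and let $V$ be its linear span, so $\dim V\le\rho$. Put $a=\lceil3200\rho/p\rceil$. If $|S|\le a$, take $S'=\emptyset$. Otherwise obtain $S_1$ by removing the $a$ points farthest from $F^*$, and let $\theta$ be the smallest of their squared distances. Then
$$\Delta(S_1)\le\Delta(S)-a\theta,\qquad\mathrm{dist}^2(x_i,V)\le\theta\quad(i\in S_1).$$

2. Couple $T$ with two independent samples $T_0,T_1$ of $S_1$, each at rate $p/2$, so that $T_0\cup T_1\subset T$. Put $\beta=\lambda+4\theta$ and
$$A_0=\beta I+X_{T_0}X_{T_0}^T,\qquad S'=\{i\in S_1:x_i^TA_0^{-1}x_i\le1\}.$$

3. For every $T_0$, at most $4\rho$ of its indices have $h_i:=x_i^TA_0^{-1}x_i>1/2$. To see this, let $\Gamma$ and $\Gamma_\perp$ be the Gram matrices of the columns of $X_{T_0}$ and $(I-P_V)X_{T_0}$. Their difference is positive semidefinite of rank at most $\rho$. Hence
$$N=\beta(\Gamma_\perp+\beta I)^{-1}-\beta(\Gamma+\beta I)^{-1}$$
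satisfies $0\preceq N\preceq I$ and has rank at most $\rho$. The $h_i$ are the diagonal entries of
$$I-\beta(\Gamma+\beta I)^{-1}=\Gamma_\perp(\Gamma_\perp+\beta I)^{-1}+N\preceq\Gamma_\perp/\beta+N.$$
So $h_i\le1/4+N_{ii}$, and the claim follows from $\mathrm{tr}N\le\rho$.

4. Call $i\in S_1$ *exceptional* if $x_i^T(\beta I+X_{T_0\setminus i}X_{T_0\setminus i}^T)^{-1}x_i>1$. This event is independent of whether $i\in T_0$. For $i\in T_0$ it is equivalent to $h_i>1/2$, by the Sherman–Morrison formula. The expected number of exceptional indices is therefore at most $4\rho/(p/2)$. Every index of $S_1\setminus S'$ is exceptional. With probability at least $0.99$, then, $|S\setminus S'|\le a+800\rho/p\le5000\rho/p$.

5. Condition on $T_0$. If $S'$ is empty the cost bound is trivial. Otherwise take $Z$ from Lemma A1 for $S'$, and put $A=\beta I+X_TX_T^T\succeq A_0$. Let $\xi_i$ equal $2/p$ for $i\in T_1$ and zero otherwise. For a column $z$ of $Z$, write
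$$X_{S'}z=v+w,\qquad v=\sum_{i\in S'}\xi_iz_ix_i,\qquad w=\sum_{i\in S'}(1-\xi_i)z_ix_i.$$
Since $X_T^TA^{-1}X_T\preceq I$, we have $\mathbb E\,v^TA^{-1}v\le\sum z_i^2\,\mathbb E\xi_i^2=2/p$. The terms of $w$ are independent with mean zero, so
$$\mathbb E\,w^TA^{-1}w\le\mathbb E\,w^TA_0^{-1}w\le\frac2p\sum_{i\in S'}z_i^2\,x_i^TA_0^{-1}x_i\le\frac2p.$$

6. Consequently $\mathbb E\|A^{-1/2}X_{S'}Z\|_F^2\le8\rho/p$. With probability at least $0.99$ this squared norm is at most $800\rho/p$. In that event, every $W$ in the theorem satisfies
$$\|(I-P_W)X_{S'}Z\|_F^2\le\|(I-P_W)A^{1/2}\|^2\,\frac{800\rho}{p}\le(2\lambda+4\theta)\frac{800\rho}{p}\le\frac{1600\rho\lambda}{p}+a\theta.$$

Since $\Delta(S')\le\Delta(S)-a\theta$, Lemma A1 completes the proof. ■

### 7.2 The random maps

The next lemma is standard. See, e.g., [6] for such bounds under limited independence.

**Lemma A2:** Let $G$ be a sign matrix with $h\ge3$ rows.

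(a) Fix a subspace of dimension $\ell$, and let $u\ge1$ and $0<\eta<1$. If $h\ge C(\ell+u)/\eta^2$, then with probability at least $1-e^{-u}$, every $x$ in the subspace has $\|Gx\|^2=(1\pm\eta)h\|x\|^2$.

(b) For a fixed matrix $M$, with probability at least $0.99$, $\|MG^T\|^2\le C(\|M\|_F^2+h\|M\|^2)$.

**Proof:** Let $\xi$ list the entries of $G$, and let $A$ be symmetric. For independent signs, the Hanson–Wright inequality [19] bounds the $L_w$ norm of $\xi^TA\xi-\mathrm{tr}A$ by $C(\sqrt w\|A\|_F+w\|A\|)$. For even $w\le4h$, this norm is the same under $8h$-wise independence. By Markov's inequality, $e$ times the bound is exceeded with probability at most $e^{-w}$.

For (a), apply this to $\|Gx\|^2/h$ for a unit vector $x$. Here $\|A\|_F=h^{-1/2}$ and $\|A\|=1/h$. Take a union bound over a $1/4$-net of size $9^\ell$, with $w$ the least even integer above $3\ell+u$.

For (b), apply it to $\|MG^Tv\|^2$ for a unit vector $v\in\mathbb R^h$. Here $\mathrm{tr}A=\|M\|_F^2$, $\|A\|=\|M\|^2$ and $\|A\|_F\le\|M\|\|M\|_F$. Use a $1/2$-net of size $5^h$ and $w=2h+6$. ■

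The following is the affine form of a result of [10], with the same proof.

**Lemma A3:** For any data and any $S$, the span of some $\rho+\lceil\rho(\rho+1)/\eta\rceil$ or fewer points of $S$ contains a flat of cost at most $(1+\eta)\Delta(S)$.

**Proof:** The volume sampling theorem [10] states that some $\rho$ or fewer columns of a matrix leave a squared Frobenius residual at most $\rho+1$ times that of its best rank-$\rho$ approximation. For $X_S$, the residual $N$ thus has $\|N\|_F^2\le(\rho+1)\Delta(S)$. If $N=0$, apply Lemma A1. Otherwise draw $c=\lceil\rho(\rho+1)/\eta\rceil$ more columns independently, with probabilities $\pi_i=\|N_i\|^2/\|N\|_F^2$. For a unit vector $z$, the average of $z_iN_i/\pi_i$ over the draws lies in the span of all chosen columns. It estimates $Nz$ with mean squared error at most $\|N\|_F^2/c$. The last term in Lemma A1 therefore has expectation at most $\eta\Delta(S)$. ■

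**Proof of Lemma 2:** We follow an argument used in [16]. By Lemma A2(a) and a union bound, with probability at least $0.99$ the map $R_1$ preserves squared norms within $1\pm\eta$ on the span of every $\rho+\lceil\rho(\rho+1)/\eta\rceil+1$ or fewer data points. For any set $J$ of the size in Lemma A3, it is then a bijection between the flats in $\mathrm{span}\,X_J$ and those in $\mathrm{span}\,R_1X_J$. This bijection preserves squared distances to all data points within $1\pm\eta$. Apply Lemma A3 to $X_S$ for one inequality, and to $R_1X_S$ for the other. ■

**Proof of Lemma 3:** Let $M$ be $X$ with the columns outside $T\setminus O'$ replaced by zero. Then $Y\Pi=MG^T\Pi$. Put $\tau=\Delta(T\setminus O')$, which bounds the uncentered rank-$\rho$ error of $M$. Write $M=M_1+M_2$, where $M_1$ is the best rank-$2t$ approximation. Since $t\ge\rho$, we have $\|M_2\|_F^2\le\tau$ and $\|M_2\|^2\le\tau/t$.

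By Lemma A2, the following both hold with probability at least $0.98$:

- $\beta:=\|M_2G^T\|$ satisfies $\beta^2\le CD\tau/t$.
- $\|Gw\|\ge\frac12\sqrt D\|w\|$ for all $w$ in the span of the rows of $M_1$ and the vectors $e_i$, $i\in O'$.

The matrix $M_1G^T\Pi$ has rank at most $2t$, so singular value number $2t+1$ of $Y\Pi$ is at most $\beta$. For a unit vector $v\perp W(O')$ this gives $\|\Pi GM^Tv\|\le\beta$, and hence $\|\Pi GM_1^Tv\|\le2\beta$.

Now $\Pi GM_1^Tv=G(M_1^Tv-z)$ for some $z$ supported on $O'$, while $M_1^Tv$ vanishes on $O'$. Therefore $\|M_1^Tv\|\le4\beta/\sqrt D$, and
$$\|M^Tv\|^2\le16\beta^2/D+\tau/t\le C_0\tau/t.\qquad■$$

### 7.3 The digests

**Proof of Lemma 1:** (a) The value $\sqrt{f_i}$ is a seminorm of $\hat y_i$. By the Cauchy–Schwarz inequality, each of the $L$ groups present when $i$ was evicted satisfies $f_i\le4(d+1)\sum_{l\in\text{group}}f_l$. The groups are disjoint subsets of $T$, so at least $L-\kappa$ of them avoid the $\kappa$ largest values. Summing over these gives $(L-\kappa)f_i\le4(d+1)\,\mathrm{trim}_\kappa(f,T)$.

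(b) We have $j'\le\kappa'$. By (a), the evicted points among the $j'$ largest of $T'$ contribute at most $\eta\,\mathrm{trim}_{j'}(f,T')$. Thus
$$\mathrm{trim}_{j'}(f,T')\le q\hat E_j(F')\le(1+\eta)\,\mathrm{trim}_{j'}(f,T').\tag{5}$$
This settles the case $q=1$.

For $q<1$ we use a range counting argument, as in [12]. Condition on the random map. The sets $\{i:f_i>\tau\}$ are positivity sets of quadratic polynomials on $\mathbb R^d$. By the Sauer–Shelah lemma there are at most $(n+1)^{(d+1)^2}$ of them. Let such a set have $N$ elements, of which $N'$ are in $T'$. By Chernoff's bound,
$$|N'-qN|\le\gamma q\max\{N,k\}\tag{6}$$
fails with probability at most $2e^{-\gamma^2qk/3}$. By the choice of $q$, with probability at least $0.99$ it holds for all these sets.

Since $j\ge k$ and $j'\ge(1+\gamma)qj$, inequality (6) gives
$$(N'-j')_+\le(1+\gamma)q(N-j)_+.$$
For the other direction, $1<1/q\le\gamma^2k\le s/200$ and $2\gamma j\le s/50$. Hence $(1-\gamma)\sigma\ge2\gamma j+1/q$, which implies $j'\le(1-\gamma)q(j+\sigma)$. Then (6) gives
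$$(N'-j')_+\ge(1-\gamma)q(N-j-\sigma)_+.$$
Integrate both inequalities over $\tau$ using (2), and combine with (5) and $\gamma\le\eta$. ■
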